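# Causal Discovery under State-Dependent Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal models with time-varying delays treat the delay as external to the system. When the delay instead responds to the system, a variable that only decides *when* other effects arrive can look like a variable with an effect of its own. We determine how strong an edge such a variable can forge in a time series of length $T$. With external delays, the weakest discoverable edge has strength of order $T^{-1/2}$. With state-dependent delays the threshold is $T^{-1/4}$, even if no effect is ever more than one step late. For linear mechanisms and serially independent causes, the exponent depends on the number $D$ of competing effects that can be in transit. It is $(D+4)/(4D+8)$ if delays react to the past and $(D+2)/(4D+4)$ if they anticipate the causes, and we give the exact rate for every forecast horizon in between. Linear-time estimators attain all these rates.

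## 1 Introduction

Cornanguer, Kaltenpoth and Vreeken [4] recently introduced a causal model in which every observation of a parent emits one effect, and the effects reach the child in order after a bounded, varying delay. They prove that the graph is identifiable from the distribution when the delay function is fixed, and that the score of their method STRETCH is consistent when the delays follow a Markov chain. In both results, the delays ignore the values of the variables.

Real delays often do not. One of the examples in [4] is river discharge, whose timing depends on soil saturation and therefore on earlier rain. A dam operator also consults the forecast. This creates a new way to be wrong. Suppose a variable $Z$ adds nothing to the child, but pending effects of other causes are released early when $Z$ is high and held back when it is low. Then $Z$ predicts the child, although it only borrows from the child's future.

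We ask *how strong an edge can be forged by timing alone*. Since the amount that can be borrowed is bounded, the forgery must eventually fail. We show that it can last polynomially longer than it takes to discover a true edge under external delays (Table 1).

| Delays | Affine mechanisms | Linear mechanisms | Linear, $D=1$ |
|---|---|---|---|
| ignore the data | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/2}$ |
| react to the past | $T^{-1/4}$ | $T^{-(D+4)/(4D+8)}$ | $T^{-5/12}$ |
| anticipate the causes | $T^{-1/4}$ | $T^{-(D+2)/(4D+4)}$ | $T^{-3/8}$ |

*Table 1: Weakest discoverable edge, up to constants. Here $D=(d-1)\tau$ for $d$ candidate parents and maximum delay $\tau$.*

Our contributions are (1) matching upper and lower bounds for every forecast horizon, (2) optimal estimators that never fit a delay function, and (3) a proof that a polynomial slowdown persists under independent Gaussian noise.

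## 2 Preliminaries

We first describe delays through the effects that are still in transit, and then define our measure of difficulty.

### 2.1 Delays and Backlogs

We observe a target $Y$ and $d\ge2$ candidate parents $X^1,\dots,X^d$ at times $1,\dots,T$. As in [4], the effect of $X^i_s$ arrives at time $s+g_i(s)$, where $0\le g_i(s)\le\tau$, $\tau\geq 1$, and $s+g_i(s)$ is nondecreasing.

The *backlog* $k^i_t$ counts the effects of $X^i$ that have been emitted but have not arrived by time $t$. Because order is preserved, these are the $k^i_t$ most recent ones. Delay functions therefore correspond to sequences with
$$0\le k^i_t\le\min\{\tau,\;k^i_{t-1}+1\}.$$
We call such transitions *allowed*.

### 2.2 Discovery Thresholds

Each candidate will have a strength $\theta_i$, and the parent set is $\{i:\theta_i\ne0\}$.

**Definition 2.1 (Discovery Threshold).** The threshold $\gamma_T$ of a model class is the infimum of all $\gamma$ for which some estimator returns the parent set with probability at least $3/4$, in every model of the class whose nonzero strengths satisfy $|\theta_i|\ge\gamma$.

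Throughout, $T$ is large. The constants $c,C$, and those implicit in $\asymp$ and $O(\cdot)$, depend only on $d$, $\tau$ and the innovation density introduced below.

## 3 Theory

We now let the delays depend on the data and state the resulting thresholds.

### 3.1 Causal Model

The candidates are stationary processes $X^i_t=a_iX^i_{t-1}+\xi^i_t$, $t\in\mathbb Z$. The innovations $\xi^i_t$ are i.i.d. with variance $\sigma^2$. They have a known symmetric density on $[-1,1]$ that is bounded above and away from zero. The target starts at $Y_0=0$ and follows the structural equation of [4],
$$Y_t=aY_{t-1}+\sum_{i=1}^d\ \sum_{s:\,s+g_i(s)=t}f_i(X^i_s)+\varepsilon_t,\qquad f_i(x)=b_i+\theta_ix .$$
The noise $\varepsilon_t$ is drawn with fresh randomness from a law with mean zero and variance at most one. This law may depend on $X_{\le t}$, $Y_{<t}$ and $k_{\le t}$, which covers both independent noise and binary targets.

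In the *affine class*, the parameters $|a|,|a_i|\le\frac12$ and $|b_i|,|\theta_i|\le1$ are unknown. In the *linear class*, moreover, $a_i=b_i=0$ and $a$ is known. There we replace $Y_t$ by $Y_t-aY_{t-1}$ and so take $a=0$.

**Definition 3.1 (Horizon).** The delays have horizon $H\in\{0,1,\dots,\infty\}$ if each $k_t$ is an unknown function of $X_{\le t+H}$, $Y_{<t}$ and an independent random seed. They are *exogenous* if they depend on the seed alone.

Thus $H=0$ describes delays that only react, and the fixed and Markov delays of [4] are exogenous. Delays never see the current noise.

Let $F_t=\sum_if_i(X^i_t)$ be the total effect emitted at time $t$, and let $Q_t=\sum_i\sum_{t-k^i_t<s\le t}f_i(X^i_s)$ be the total in transit. Every effect arrives exactly once, so
$$Y_t-aY_{t-1}=F_t+Q_{t-1}-Q_t+\varepsilon_t,\qquad |Q_t|\le C. \tag{1}$$
This gives edges a meaning that does not depend on the delays. Holding $X^i$ at $x$ rather than $x'$ for $n$ steps changes the expected sum of $Y$ by $n\theta_i(x-x')/(1-a)+O(1)$. A variable with $\theta_i=0$ may steer the delays, but its cumulative effect stays bounded.

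### 3.2 Minimax Rates

**Theorem 3.2 (The price of state dependence).** *In the affine class, $\gamma_T\asymp T^{-1/2}$ for exogenous delays, and $\gamma_T\asymp T^{-1/4}$ for every horizon $H\ge0$.*

**Theorem 3.3 (The price of foresight).** *In the linear class with horizon $H$, let $D=(d-1)\tau$ and $L=\min\{H+1,\,T^{D/(2D+2)}\}$. Then*
$$\gamma_T\asymp r_T:=T^{-1/4}\,(L/T)^{1/(2D+4)} .$$

All proofs are in Appendix A. The exponents arise as follows. To imitate an edge of strength $\gamma$ from $X^1$, the delays must deliver the running total $\gamma\sum_{s\le t}X^1_s$ ahead of schedule. Keeping this debt below $\delta$ requires repayments, which leak information at rate $\gamma^4/\delta^2$. A constant $\delta$ gives $T^{-1/4}$.

In the linear class, with probability about $\delta^D$, all $D$ effects that could be in transit are smaller than $\delta$. The debt must then be settled. With $L$ steps of notice, each settlement leaks $\delta^2/L$. Setting both $T\gamma^4/\delta^2$ and $T\delta^{D+2}/L$ to one gives $r_T$.

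The lower bounds for state-dependent delays above use a binary target. A polynomial slowdown also occurs with the Gaussian noise that STRETCH assumes.

**Theorem 3.4 (Gaussian noise).** *Consider the linear class with $H=0$ and i.i.d. standard Gaussian noise. For all integers $p,q\ge1$ with $pq\le d-1$,*
$$c\,T^{-\frac12+\frac14\cdot\frac{p}{p+1}\cdot\frac{q}{q+4}}\le\gamma_T\le C\,T^{-1/4}.$$
*Hence the rate $T^{-1/2}$ is unattainable for every $d\ge2$, and $\gamma_T\ge cT^{-1/4-O(1/\sqrt d)}$ with an absolute constant in the exponent.*

In each case, the model being imitated has delays of the ordinary kind.

**Corollary 3.5 (Forged edges).** *Let $\gamma>0$ be of smaller order than the lower bound for state-dependent delays in one of Theorems 3.2–3.4. Then its class contains two models whose total variation distance tends to zero. One has $\theta_1=\gamma$ and exogenous Markov delays, and the other has $\theta_1=0$.*

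Any method that reliably finds the edge in the first model therefore reliably reports a false edge in the second.

## 4 Algorithm

The upper bounds rest on Eq. (1): in a sum of consecutive values of $Y$, the delays matter only at the two endpoints.

### 4.1 Overview

We describe the test for $X^1$; the other candidates are treated alike. We cut time into consecutive blocks of length of order $B$, compute a statistic $U$ in each, and average these to obtain $\hat\theta_1$. To find edges of strength at least $\gamma$, we report an edge when $|\hat\theta_1|\ge\gamma/8$. Times below are counted from the start of the block.

### 4.2 Block Contrasts

In the affine class we use blocks of length $2B$. For a series $V$, let $\bar V=\sum_{t=1}^BV_t-\sum_{t=B+1}^{2B}V_t$. We set
$$U=\bar X^1\,\bar Y/(2\sigma^2B).$$

### 4.3 Quiet Windows

In the linear class, we can choose endpoints at which little is in transit. Define
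$$\delta=(L/T)^{1/(D+2)},\qquad B=\delta\sqrt T .$$
Then $\delta\to0$, $B\to\infty$, and
$$L\le B,\qquad \delta^D=L/B^2,\qquad r_T=\delta/\sqrt B=\sqrt{B/T}. \tag{2}$$
A *window* consists of $\tau$ consecutive times. Its *level* is the largest $|X^i_s|$ in it with $i\ge2$. At the last time $s$ of a window of level $x$,
$$|Q_s|\le Dx+\tau|\theta_1| . \tag{3}$$
We write $S(t)=\sum_{u=1}^tY_u$.

**Long horizons ($L<H+1$, so that $L=B$).** A block has three parts of $n=\lceil B\rceil$ windows each. Let $s$ and $s'$ be the ends of the lowest-level windows in the first and last part. With $W$ the sum of $X^1$ over the middle part, we set
$$U=W\,\big(S(s')-S(s)\big)/(\sigma^2n\tau).$$

**Short horizons ($L=H+1$).** A window is *quiet* if its level is at most $\delta$. When $L\ll B$, most blocks contain no quiet window. However, the delays cannot foresee which blocks will contain one, so we can correct by inverse probability weighting.

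Let $\ell=(\tau+1)L$, $n=\lceil B/L\rceil$ and $t_j=(n+1+j)\ell$ for $0\le j\le n$. A block has length $t_n$. Split the last $L\tau$ times of $(t_{j-1},t_j]$ into $L$ windows. Let $I_j$ indicate that one of them is quiet, and let $s_j$ be the end of the first quiet one, or $t_j$ if there is none. With $\pi=\Pr(I_j=1)$ and $W=\sum_{\ell<t\le t_0}X^1_t$, we set
$$\hat S_j=S(t_{j-1})+\frac{I_j}{\pi}\big(S(s_j)-S(t_{j-1})\big),\qquad U=\frac{W}{\sigma^2n\ell}\cdot\frac1n\sum_{j=1}^n\hat S_j .$$

### 4.4 Algorithmic Properties

**Accuracy.** Let $\rho=(1-a)^{-1}(1-a_1)^{-2}$. Then $\rho\ge8/27$, and $\rho=1$ in the linear class.

**Proposition 4.1 (Estimation error).** *We have $\mathbb E|\hat\theta_1-\rho\theta_1|\le C(r+|\theta_1|/\sqrt B)$ with*

*(a) $r=T^{-1/4}$, for block contrasts with $B=\lceil\sqrt T\rceil$ and any horizon;*

*(b) $r=B/\sqrt T$, for block contrasts with $B\le T/2$ and exogenous delays;*

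*(c) $r=r_T$, for quiet windows in the linear class.*

By Markov's inequality, each test errs with probability at most $8C(r/\gamma+B^{-1/2})$. We take $\gamma$ to be a large multiple of $r$, and in case (b) we take $B$ to be a large constant. A union bound over the $d$ candidates then gives all upper bounds of Section 3.

**Complexity.** Using running sums, each test takes $O(dT)$ time.

## 5 Related Work

Varying delays were studied for Granger causality by Amornbunchornvej et al. [1] and for structural models by Cornanguer et al. [4]. Petrungaro and Constantinou [8] let the lag differ between edges. To our knowledge, no discovery threshold was known for delays that depend on the data.

The closest work concerns bandits with aggregated delayed feedback. Cesa-Bianchi et al. [3] obtain regret $\tilde O(\sqrt T)$ for oblivious delays. Wan et al. [10] show that adaptive delays raise it to $\tilde\Theta(T^{2/3})$, and their lower bound already uses withheld feedback to mask a difference. Their learner chooses the inputs, and their adversary splits each loss into arbitrary real parts. Our data are observational, and effects are indivisible and ordered. These bandit exponents do not depend on the maximum delay, whereas those of Theorem 3.3 do.

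That coarse time scales resist bounded shifts is an old idea. Donoho et al. [5] use it to link network streams despite deliberate jitter, and Zeger et al. [11] use it to separate deaths caused by air pollution from deaths brought forward. Section 4.2 is an instance of it. Our lower bounds show that it is optimal in the affine class, and Section 4.3 improves on its rate in the linear class.

We borrow three tools. The statistic $\hat S_j$ is an augmented inverse probability weighted estimator [9]; Hu and Wager [6] obtain polynomial minimax rates with a related weighting in off-policy evaluation. Lemma A.1 is a discrete version of the Markovian pursuit of Lifshits and Setterqvist [7]. The proof of Theorem 3.4 uses moment matching for Gaussian mixtures, as in Cai and Low [2].

## 6 Conclusion

Letting delays respond to the system raises the sample size needed to discover an edge of strength $\gamma$ from $\gamma^{-2}$ to $\gamma^{-4}$. For linear mechanisms, part of this loss can be recovered from the rare moments at which almost nothing is in transit. How much is recovered depends on how far in advance the delays can see those moments. The exact exponent for Gaussian noise and a fixed number of parents remains open.

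## A Appendix

### A.1 Upper Bounds

We repeatedly use that $\varepsilon_t$ has mean zero and variance at most one given the entire process $X$, the seed and all earlier noise.

*Proof of Proposition 4.1.* **(a)** By Eq. (1), $\mathbb EY_t^2\le C$. In a block contrast the intercepts cancel and differences telescope, so
$$\bar X^i=\frac{\bar\xi^i}{1-a_i}+O(1),\qquad \bar Y=\frac1{1-a}\Big(\sum_i\frac{\theta_i\bar\xi^i}{1-a_i}+\bar\varepsilon\Big)+O(1),$$
with remainders bounded in $L^2$. Let $U^0$ be the statistic computed from the main terms alone. The main terms have $L^2$ norm $O(\sqrt B)$, so $\mathbb E|U-U^0|\le C/\sqrt B$. The variables $U^0$ have mean $\rho\theta_1$ and bounded variance, and they are uncorrelated across blocks. The total error is thus at most $C(B^{-1/2}+\sqrt{B/T})$.

**(b)** Fix the seed. Then $Y$ is a bounded deterministic sequence plus images of $\theta_1\xi^1,\dots,\theta_d\xi^d$ and $\varepsilon$ under fixed linear maps of bounded $\ell^2$ operator norm. Only the image of $\theta_1\xi^1$ is correlated with $X^1$, so $\mathbb E\hat\theta_1$ is proportional to $\theta_1$. Applying the bound on $U-U^0$ at $\theta_1=1$ gives $\mathbb E\hat\theta_1=\theta_1(\rho+O(B^{-1/2}))$.

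Moreover, $\hat\theta_1$ is a bilinear form in $X^1$ and $Y$ whose $T\times T$ matrix has operator norm $O(B/T)$. Its coefficients as a form in the innovations and the noise therefore have Euclidean norm $O(B/\sqrt T)$. Hence its standard deviation is $O(B/\sqrt T)$.

**(c), long horizons.** The lowest level among $n$ windows exceeds $x\le1$ with probability at most $e^{-cnx^D}$. Its mean is therefore at most $CB^{-1/D}=C\delta$, and it is independent of $W$. By Eq. (1),
$$S(s')-S(s)=\sum_{s<t\le s'}(F_t+\varepsilon_t)+Q_s-Q_{s'} .$$
By Eq. (3), the last two terms contribute at most $C(\delta+|\theta_1|)/\sqrt B$ to $U$ in $L^1$.

Given the absolute values $|X|$, the endpoints $s,s'$ are fixed and the signs of $X$ are independent and uniform. The rest of $U$ therefore has mean $\theta_1$ and bounded variance, and it is uncorrelated across blocks. Averaging and Eq. (2) give the claim.

**(c), short horizons.** Let $\mathcal F_t$ be generated by the seed, $X_{\le t+H}$ and $Y_{\le t}$. Write
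$$\hat S_j=(1-I_j/\pi)\,S(t_{j-1})+(I_j/\pi)\,S(s_j).$$
The windows defining $I_j$ lie after $t_{j-1}+H$, so $I_j$ is independent of $\mathcal F_{t_{j-1}}$. The first term thus contributes nothing to $\mathbb E[W\hat S_j\mid\mathcal F_0]$.

In the second term, substitute $S(s_j)=\sum_{t=1}^{s_j}(F_t+\varepsilon_t)+Q_0-Q_{s_j}$. The sum $W$ is centered and independent of $(\mathcal F_0,X^2,\dots,X^d)$. Hence $Q_0$, the noise and the other parents contribute zero, while $X^1$ contributes $\theta_1\sigma^2n\ell$. Applying Eq. (3) to $Q_{s_j}$ gives
$$\big|\mathbb E[U\mid\mathcal F_0]-\theta_1\big|\le C(\delta+|\theta_1|)/\sqrt B .$$

Next we show $\mathbb EU^2\le C$. By Eq. (1) and fourth moments, $\mathbb E[W^2S(t_{j-1})^2]\le CB^2$. Given $|X|$ and $W$, each increment $S(s_j)-S(t_{j-1})$ has second moment at most $CL$, again by independence of the signs. The $I_j$ are i.i.d., and $\pi\ge c\min\{1,L\delta^D\}\ge c/n^2$ by Eq. (2). Minkowski's inequality, applied conditionally, yields
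$$\mathbb E\Big[W^2\Big(\frac1n\sum_j\frac{I_j}\pi\big(S(s_j)-S(t_{j-1})\big)\Big)^2\Big]\le \frac{CBL}{n^2}\Big(n^2+\frac n\pi\Big)\le CBLn\le CB^2 .$$
This proves $\mathbb EU^2\le C$. The variables $U-\mathbb E[U\mid\mathcal F_0]$ are martingale differences across blocks, so their average has $L^2$ norm at most $C\sqrt{B/T}$. Eq. (2) completes the proof. □

### A.2 Keeping the Debt Bounded

All lower bounds use $a=a_i=0$, and we write $Z_t=X^1_t$. They extend to any fixed $a$, since the map from $Y$ to $(Y_t-aY_{t-1})_t$ is invertible. We reveal the whole process $X$ to the estimator.

**Lemma A.1 (Pursuit).** *For $w\ge17$ there is a process $O_t=O_{t-1}+Z_t-v_t$, with $O_0=0$ and $v_t$ a function of $Z_{<t}$, such that $|O_t|\le w$ and $\sum_{t\le T}\mathbb Ev_t^2\le96T/w^2$ for all $T$.*

*Proof.* Let $\Psi(y)=-16\log(1-y^2/w^2)$ on $(-w,w)$, and set $v_t=\Psi'(O_{t-1})$. We have
$$\Psi''(y)=\frac{16}{(w-y)^2}+\frac{16}{(w+y)^2}=\frac{\Psi'(y)^2}{16}+\frac{32+y\Psi'(y)}{w^2}\le\frac{\Psi'(y)^2}8+\frac{36}{w^2}.$$
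On the interval $[-y^*,y^*]$ where $|\Psi'|\le1$, this gives $\Psi''\le\frac14$. So $y-\Psi'(y)$ is increasing there and takes values in $[1-y^*,y^*-1]$. Since $|Z_t|\le1$, the process never leaves $[-y^*,y^*]$.

The bound $\Psi''(y)\le\frac14$ also gives $w\pm y\ge8$. Hence $\Psi''\le2\Psi''(y)$ within distance $2$ of $y$. By Taylor's theorem,
$$\mathbb E[\Psi(O_t)-\Psi(O_{t-1})\mid Z_{<t}]\le-v_t^2+2\Psi''(O_{t-1})\le-\tfrac34v_t^2+72/w^2 .$$
Sum over $t$ and use $\Psi\ge0=\Psi(0)$. □

### A.3 Forging an Edge

Let $\beta=1/(24d(\tau+1))$. For all $i\ge2$ take $f_i(x)=\beta(2+x)$ in the affine class and $f_i(x)=\beta x$ in the linear class. The *items* at time $t$ are the effects $f_i(X^i_s)$ with $i\ge2$ and $t-\tau\le s\le t$.

For backlog vectors $k,l\in\{0,\dots,\tau\}^{d-1}$, let $Q_t(l)$ be the total in transit at time $t$. Along an allowed transition from $k$ to $l$, the total that arrives is
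$$A_t(k,l)=\sum_{i\ge2}f_i(X^i_t)+Q_{t-1}(k)-Q_t(l).$$
Both $Q_t(l)$ and $A_t(k,l)$ are sums of distinct items, so they are at most $1/8$ in modulus.

In the *reference model* $P$, the backlog starts uniformly and moves to a uniformly chosen allowed successor. The variable $Z$ acts without delay through $f_1(x)=\gamma x$, and $Y_t\in\{\pm1\}$ has conditional mean $A_t(k_{t-1},k_t)+\gamma Z_t$. In the *forged model* $\tilde P$ we set $f_1=0$, so that $Y_t\in\{\pm1\}$ has conditional mean $A_t(k_{t-1},k_t)$.

We want $\tilde P$ to run ahead of $P$ by a prescribed amount $N_t$. Effects are indivisible, so we can only control the mean of the observer's posterior on what is in transit. We must also prevent the next observation from disturbing the gap between the two posterior means.

**Lemma A.2 (Forgery).** *There are constants $K\ge1$ and $0<\eta_0\le1/8$ with the following property. Let $\gamma\le\eta\le\eta_0$, and call $t$ bad if at least $D$ of its items have modulus below $K\eta$. Let $N_t$ be a function of $X_{\le t+H}$ with $N_0=0$, $|N_t|\le2\eta$, and $N_t=0$ at bad times. Then there are delays of horizon $H$ for which*
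$$\mathrm{KL}(\tilde P\,\|\,P)\le C\sum_{t\le T}\Big(\mathbb E(N_t-N_{t-1}-\gamma Z_t)^2+\gamma^2\Pr(t\text{ is bad})\Big).$$

*Proof.* Fix $X$ and a history of $Y$. Let $\mu_t$ and $\tilde\mu_t$ be the posteriors of $k_t$ given $Y_{\le t}$ in the two models, with $\tilde\mu_0=\mu_0$. Define
$$M_t=\langle\mu_t-\tilde\mu_t,\,Q_t\rangle .$$
Let $J(k,l)$ be the law of $(k_{t-1},k_t)$ given $Y_{<t}$ under $P$. Bayes' rule gives $\mu_t(l)\ge\frac35\sum_kJ(k,l)$. Staying put is allowed, and every state can be reached from every other in $\tau$ steps. Hence $J\ge c_0$ on allowed pairs at all times, for a constant $c_0>0$.

We construct the corresponding law $\tilde J=J+\alpha$ under $\tilde P$, with row sums $\tilde\mu_{t-1}$. The forged backlog then moves from $k$ to $l$ with probability $\tilde J(k,l)/\tilde\mu_{t-1}(k)$. The construction uses only $X_{\le t+H}$ and $Y_{<t}$, so it has horizon $H$.

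Below, unmarked sums run over allowed pairs $(k,l)$, and $A=A_t(k,l)$, $Q=Q_t(l)$. Put $\bar Q=\sum JQ$. The predicted means of $Y_t$ are $m=\sum JA+\gamma Z_t$ and $\tilde m=\sum\tilde JA$.

**Step 1: Two usable items.** Let $x=f_i(X^i_s)$ and $x'=f_{i'}(X^{i'}_{s'})$ be items. Call $(x,x')$ *usable* if $s<t$, $s'>t-\tau$, and either $i\ne i'$ or $s<s'$. Every item forms a usable pair, in one order or the other, with at least $\tau$ other items of each of the $d-1$ parents. So it has at least $D$ partners.

Let $R$ be the largest modulus of an item, and suppose $t$ is not bad. Then the largest item has a partner of modulus at least $K\eta$. This gives a usable pair with
$$|x|,|x'|\ge K\eta,\qquad |xx'|\ge K\eta R .$$
For $j\in\{0,1\}$, let $k_{(j)}$ have coordinate $i$ equal to $t-1-s+j$ and all others equal to $\tau$. Let $l_{(j)}$ have coordinate $i'$ equal to $t-s'+j$ and all others zero. By usability, all four transitions from $k_{(j)}$ to $l_{(j')}$ are allowed. Moreover,
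$$Q_t(l_{(j')})=Q^*+j'x',\qquad A_t(k_{(j)},l_{(j')})-m=A^*+jx-j'x',$$
where $|Q^*|,|A^*|\le CR$ because $\gamma\le R$. Also $|\bar Q|\le CR$.

**Step 2: The perturbation.** Set $\alpha=\alpha^0+\alpha^1$, where
$$\alpha^0(k,l)=(\tilde\mu_{t-1}-\mu_{t-1})(k)\,\mathbb 1[l=0].$$
Emptying the backlog is always allowed, and $\alpha^0$ gives $\tilde J$ the required row sums. At bad times let $\alpha^1=0$. At other times let $\alpha^1(k_{(j)},l_{(j')})=(-1)^{j'}\lambda_j$, and zero elsewhere, with
$$\lambda_1=\frac{N_t(Q^*+x'-A^*)-\gamma Z_t\bar Q}{xx'},\qquad \lambda_0=\frac{N_t}{x'}-\lambda_1 .$$
The row sums of $\alpha^1$ vanish, and Step 1 gives $|\lambda_j|\le C/K$ with $C$ independent of $K$. Since $Q_t(0)=0$, at all times
$$\sum\alpha Q=-N_t,\qquad\text{and hence}\qquad u_t:=\tilde m-m=N_t-M_{t-1}-\gamma Z_t . \tag{4}$$
Define $e_t=\sum\alpha Q(A-m)-\gamma Z_t\bar Q$. At bad times $|e_t|\le\gamma/8$. At other times,
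$$\sum\alpha Q(A-m)=\sum_{j=0}^1\lambda_jx'(Q^*+x'-A^*-jx)=N_t(Q^*+x'-A^*)-\lambda_1xx',$$
so $e_t=0$ by the choice of $\lambda_1$.

**Step 3: The update.** After $Y_t=y$ is observed,
$$\mu_t(l)=\frac{\sum_kJ\,(1+yA+y\gamma Z_t)}{1+ym},\qquad \tilde\mu_t(l)=\frac{\sum_k\tilde J\,(1+yA)}{1+y\tilde m}. \tag{5}$$
Multiply each identity by its denominator and by $Q_t(l)$, sum over $l$, and subtract. This gives
$$-(1+ym)M_t+yu_t\langle\tilde\mu_t,Q_t\rangle=-(1+ym)N_t+ye_t .$$
Provided $\tilde J\ge0$, the bounds $|m|\le1/4$ and $|Q_t|\le1/8$ imply
$$|M_t-N_t|\le\tfrac16\big(|u_t|+\gamma\,\mathbb 1[t\text{ is bad}]\big). \tag{6}$$

**Step 4: Validity.** We show by induction that $|M_t|\le4\eta$ and $\|\tilde\mu_t-\mu_t\|_\infty\le c_0/2$. Both hold at $t=0$; assume them at $t-1$.

For large $K$ we have $|\alpha|\le c_0$, so $\tilde J\ge0$. By Eq. (4), $|u_t|\le7\eta$, and then Eq. (6) gives $|M_t|\le4\eta$. In Eq. (5), the contribution of $\alpha^0$ to the numerator is exactly $-yM_{t-1}\mathbb 1[l=0]$. The two numerators therefore differ by at most $C(\eta+1/K)$. The denominators are at least $3/4$ and differ by at most $7\eta$. Taking $K$ large and $\eta_0$ small closes the induction.

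**Step 5: The divergence.** The chain rule for binary observations gives $\mathrm{KL}(\tilde P\|P)\le2\sum_t\tilde{\mathbb E}u_t^2$. By Eq. (4),
$$u_t=(N_t-N_{t-1}-\gamma Z_t)-(M_{t-1}-N_{t-1}).$$
Take $\ell^2$ norms over $t\le T$, apply Eq. (6), and move $\frac16\|u\|_2$ to the left. The remaining terms depend on $X$ alone, and squaring gives the claim. □

### A.4 Lower Bounds

For each rate and each $0<\kappa\le1$, we exhibit two models at total variation distance at most $C\kappa$. One has $\theta_1=\gamma$ equal to $\kappa$ times the rate, and exogenous Markov delays. The other has $\theta_1=0$. All other nonzero strengths are at least $\gamma$.

For a small constant $\kappa$ the distance is below $1/2$, so no estimator succeeds with probability $3/4$ in both models. Letting $\kappa\to0$ proves Corollary 3.5. We bound the distances with Pinsker's inequality.

*Proof of Theorem 3.2.* For exogenous delays, take zero delays and standard Gaussian noise. The divergence between $\theta_1=\gamma$ and $\theta_1=0$ is at most $T\gamma^2/2$.

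For state-dependent delays it suffices to treat $H=0$. All items are at least $\beta$, so no time is bad for $\eta=\min\{\eta_0,\beta/K\}$. Let $\gamma=\kappa T^{-1/4}$, apply Lemma A.1 with $w=\eta/\gamma$, and put $N_t=\gamma O_t$. Lemma A.2 gives $\mathrm{KL}\le C\gamma^2T/w^2\le C\kappa^4$. □

*Proof of Theorem 3.3.* With $\delta$ and $B$ as in Section 4.3, let $\eta=\kappa\delta$, $\gamma=\kappa r_T$ and $w=\eta/\gamma=\sqrt B$. The bad times are independent of $Z$, and each time is bad with probability at most $C\delta^D$.

We modify the process of Lemma A.1 so that it vanishes at bad times. Let $h=\lceil L/2\rceil$, count time $0$ as bad, and put $G_s=O_s$ at bad times. Between consecutive bad times $s<s'$, define $G$ as follows.

- If $s'-s<2h$, interpolate linearly.
- Otherwise, go linearly to zero over the first $h$ steps, stay at zero, and go linearly to $O_{s'}$ over the last $h$ steps.

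Computing $G_t$ requires looking at most $2h-2\le H$ steps ahead, and $|G_t|\le w$. Hence $N_t=\gamma(O_t-G_t)$ satisfies the hypotheses of Lemma A.2, and
$$N_t-N_{t-1}-\gamma Z_t=-\gamma\,(v_t+G_t-G_{t-1}).$$

Each ramp to or from zero contributes at most $w^2/h\le2B/L$ to $\sum_t(G_t-G_{t-1})^2$, and a ramp from time $0$ contributes nothing. Each short gap contributes
$$\frac{(O_{s'}-O_s)^2}{s'-s}\le\frac2{s'-s}\Big(\sum_{s<t\le s'}Z_t\Big)^2+2\sum_{s<t\le s'}v_t^2 .$$
Given the bad times, the first term on the right has mean at most $2$. Only bad times up to $2T$ matter, and their expected number in $[1,2T]$ is at most $CT\delta^D$. Using $L\le B$, Lemma A.1 and Eq. (2), we obtain
$$\mathrm{KL}(\tilde P\|P)\le C\gamma^2T\Big(\frac1B+\delta^D\frac BL\Big)\le\frac{C\gamma^2T}B=C\kappa^2 .\qquad\square$$

*Proof of Theorem 3.4.* The upper bound is Proposition 4.1(a). For the lower bound, redefine the parameters by
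$$B^{1+4/q}=T^{p/(2p+2)},\qquad\eta=B^{-4/q},\qquad\beta=\kappa T^{-1/(2p+2)},\qquad\gamma=\frac{\beta\eta}{\sqrt B}=\kappa\sqrt{B/T}.$$
Then $\gamma$ is $\kappa$ times the claimed rate, and $\gamma\le\beta$. Let $f_i(x)=\beta x$ for $i\ge2$, and let $F'_t=\beta\sum_{i\ge2}X^i_t$.

We start with an empty backlog. At each time we hold back at most one current effect, for one step. Thus $Q_t=\beta z_t$ with $z_t\in\{0,X^2_t,\dots,X^d_t\}$, and every sequence of choices is allowed. Under $P$ the choices are independent and uniform, and $Z$ acts without delay with strength $\gamma$.

**Matching moments.** Fix $q$ disjoint groups of $p$ parents among $X^2,\dots,X^d$. At time $t$, a group has nodes $x_0=0$ and $x_1,\dots,x_p$, the current values of its members. Let $V=\min_j\prod_{i\ne j}|x_i-x_j|$. The density is bounded, so conditioning on $x_j$ and summing over $j$ gives $\mathbb EV^{-1/2}\le C$.

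Now call $t$ bad if $V<K'\eta$ in every group, where $K'$ is a large constant. This has probability at most $C\eta^{q/2}=C/B^2$. Take $O$ from Lemma A.1 with $w=\sqrt B$. Let $\nu_t=0$ at bad times and $\nu_t=\gamma O_t/\beta$ otherwise, so that $|\nu_t|\le\eta$ and $\nu_0=0$.

Under $\tilde P$ we set $f_1=0$ and make choices $\tilde z_t$ that are independent given $X$. At bad times the choice is uniform. At other times, take a group with $V\ge K'\eta$ and the Lagrange basis $\Lambda_0,\dots,\Lambda_p$ of its nodes. To the uniform probability $1/d$ of node $x_j$, add
$$\mathbb E[\Lambda_j(z_t-\nu_t)-\Lambda_j(z_t)\mid X].$$
These corrections sum to zero and are at most $C\eta/V\le1/d$ in modulus, so they define delays of horizon $0$. By Lagrange interpolation, $\tilde z_t$ and $z_t-\nu_t$ have the same first $p$ moments given $X$.

**Comparing the laws.** Let $P'$ be the law of the auxiliary process $Y_t=F'_t+Q'_{t-1}-Q'_t+\varepsilon_t$, where $Q'_t=\beta(z_t-\nu_t)$. Given $X$ and $z$, the laws $P'$ and $P$ differ by the mean shift $\beta(\nu_t-\nu_{t-1})-\gamma Z_t$. This shift equals $-\gamma v_t$ unless $t$ or $t-1$ is bad, and it is always at most $3\beta\eta$ in modulus. Hence
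$$\mathrm{KL}(P'\|P)\le CT\big(\gamma^2/B+\beta^2\eta^2/B^2\big)\le C\kappa^2 .$$

It remains to compare $\tilde P$ with $P'$. The difference operator has norm at most $2$. We may therefore write $\varepsilon_t=\zeta_{t-1}-\zeta_t+\varepsilon'_t$, with $\zeta_t$ i.i.d. $\mathcal N(0,\frac14)$ and $\varepsilon'$ an independent Gaussian vector. Given $X$, the two laws then arise by applying the same randomized map to the independent variables $\beta\tilde z_t+\zeta_t$ and $Q'_t+\zeta_t$, respectively.

For each $t$, these variables are Gaussian location mixtures whose mixing laws lie in $[-2\beta,2\beta]$ and share $p$ moments. Let $\phi$ be the density of $\zeta_t$. By Taylor expansion in the location, their densities at $y$ differ by at most $C\beta^{p+1}\sup_{|x|\le2}|\phi^{(p+1)}(y-x)|$. Both densities are at least $\inf_{|x|\le2}\phi(y-x)$. Their $\chi^2$ divergence is thus at most $C\beta^{2p+2}$, and
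$$\mathrm{KL}(\tilde P\|P')\le CT\beta^{2p+2}\le C\kappa^2 .$$
The triangle inequality for total variation completes the lower bound. The last claim of the theorem follows by taking $p=q=\lfloor\sqrt{d-1}\rfloor$. □

### A.5 Limitations

**Causal model.** We select the parents of one target among mutually independent, bounded candidates with affine mechanisms. The lower bounds carry over to every larger class. The upper bounds do not address general graphs or edge orientation.

**Noise.** The sharp rates hold for conditionally centered noise, a wider class than the independent innovations of [4]. For independent Gaussian noise, Theorem 3.4 determines the exponent only in the limit of many parents.

**Algorithm.** The quiet-window estimator needs $\tau$ and, for short horizons, $H$ and the innovation density. We have not optimized the constants and report no experiments.
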